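# An elementary proof of the containment theorem for polyhedral outer approximations of convex compositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $h=g\circ f$, where $g$ and the components of $f$ are finite convex functions and $g$ is non-decreasing in the non-affine components. Tawarmalani and Sahinidis showed that linearizing $f$ and $g$ separately, with suitable subgradients, approximates the epigraph of $h$ at least as tightly as linearizing $h$ at the same points. For differentiable functions, their proof is a short substitution. In the general case, it relies on the chain rule for subdifferentials, which contains all of the difficulty.

In this paper, we prove the general theorem from the definition of convexity and the completeness of the real numbers. Each inner function receives its own copy of the variables, and the multipliers of the equations that link the copies are the coefficients of the required cuts. The proof uses no subdifferential calculus, conjugates, directional derivatives, or topology. It allows affine components to be imposed as equations and needs monotonicity only above the values of $f$.

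**Key words.** Outer approximation – Extended formulations – Convex composite functions – Subgradient inequalities

## 1. Introduction

A polyhedral relaxation of a convex constraint $\gamma\ge g(f(x))$ can be built in two ways. One may linearize the composite function, or one may introduce variables for the components of $f$ and linearize each function separately. Tawarmalani and Sahinidis [14] proved that, under a monotonicity assumption, the second relaxation is contained in the first. This result is a standard justification for extended formulations in mixed-integer nonlinear programming [1, 8].

The containment appears as Theorem 1 of [14] for differentiable functions and as Theorem 2 for general finite convex functions. The latter is deduced from a chain rule, quoted from Hiriart-Urruty and Lemaréchal [7, Theorem VI.4.3.1], which expresses every subgradient of $h$ through subgradients of $g$ and the $f_i$. This chain rule has been proved by means of support functions [7], infimal convolution [2, 6], perturbation functions [3, 15], and normal cones [4, 9]. Each approach first develops a part of convex analysis and then specializes it.

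In this paper, we prove the general theorem directly. We give each inner function a private copy of the variables and dualize the equations that identify the copies. The resulting inequality is a sum of terms with no variables in common, and all of the cuts can be read from it. The only auxiliary fact is a classical multiplier lemma, which we prove in a few lines. The simplification concerns the general theorem. The differentiable special case already has a three-line proof in [14], and we do not claim to shorten it.

Section 2 contains the statements and complete proofs. In Section 3, we compare the argument with earlier ones and identify the sources of its ingredients. Two examples in Section 4 illustrate the construction and its limits.

## 2. Outer approximations of functional compositions

Let $f:\mathbb R^k\to\mathbb R^m$ and $g:\mathbb R^m\to\mathbb R^n$ have convex components, and let $h=g\circ f$. Let $I=\{1,\dots,m\}$, and let $I_L\subseteq I$ be any set of indices, possibly empty, for which $f_i$ is affine. Define the convex sets

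$$
E_i=\begin{cases}\{(y,\psi)\mid \psi\ge f_i(y)\} & \text{if } i\in I\setminus I_L,\\ \{(y,\psi)\mid \psi= f_i(y)\} & \text{if } i\in I_L.\end{cases}
$$

We assume throughout that

$$
g(\phi)\ge h(x)\quad\text{whenever } (x,\phi_i)\in E_i \text{ for all } i\in I. \tag{M}
$$

Condition (M) covers both settings of [14]. If $g$ is non-decreasing in every argument, it holds with $I_L=\emptyset$. It also holds if $I_L$ contains all the affine indices and $g$ is non-decreasing in each remaining argument over the range of the corresponding $f_i$. Indeed, the range of a non-constant convex function on $\mathbb R^k$ is an interval that is unbounded above, so we may move from $f(x)$ to $\phi$ one coordinate at a time.

Gradients and subgradients are row vectors. We write $s\in\partial q(\bar x)$ if $q(x)\ge q(\bar x)+s(x-\bar x)$ for all $x$. Given points $x^1,\dots,x^r$, not necessarily distinct, and slopes $a^j$, $\rho^j$, and $s_i^j$, the single-step approximation is

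$$
S_1(h)=\{(\gamma,x)\mid \gamma\ge h(x^j)+a^j(x-x^j),\ j=1,\dots,r\}.
$$

The two-step approximation $S_2(h)$ is the set of $(\gamma,x)$ for which some $\phi\in\mathbb R^m$ satisfies, for $j=1,\dots,r$,

$$
\begin{aligned}
\gamma&\ge g(f(x^j))+\rho^j(\phi-f(x^j)),\\
\phi_i&\ge f_i(x^j)+s_i^j(x-x^j), && i\in I\setminus I_L,\\
\phi_i&= f_i(x^j)+s_i^j(x-x^j), && i\in I_L.
\end{aligned} \tag{1}
$$

To prove that $S_2(h)\subseteq S_1(h)$, it suffices to show, for each fixed $j$, that (1) implies the $j$th inequality of $S_1(h)$. We begin with the differentiable case, which we include for completeness.

**Theorem 1** ([14, Theorem 1]). *Assume that $f$ and $g$ are differentiable and satisfy (M). If $a^j=\nabla h(x^j)$, $\rho^j=\nabla g(f(x^j))$, and $s_i^j=\nabla f_i(x^j)$, then $S_2(h)\subseteq S_1(h)$.*

*Proof.* Fix $j$ and a component $l$ of $g$. Let $T$ be the linearization of $f$ at $x^j$, and let $G$ be that of $g_l$ at $f(x^j)$. By (M) at $x=x^j$, the function $G$ is non-decreasing in each argument $i\notin I_L$. Hence $G\circ T\le G\circ f\le h_l$, with equality at $x^j$. An affine function that touches a differentiable function from below is its linearization, so $G\circ T$ is the linearization of $h_l$ at $x^j$. Finally, (1) gives $\gamma_l\ge G(\phi)\ge G(T(x))$. □

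### 2.1. The general case

Without differentiability, the slopes $\rho^j$ and $s_i^j$ must be chosen to suit $a^j$. We obtain them from the following classical lemma.

**Lemma 1.** *Let $F$ be a real-valued convex function on a convex set $\Omega\subseteq\mathbb R^N$, and let $L=(L_1,\dots,L_d)$ be a linear map with $L(\Omega)=\mathbb R^d$. If $F(w)\ge0$ for all $w\in\Omega$ with $Lw=0$, then there is a vector $c$ such that $F(w)\ge cLw$ for all $w\in\Omega$.*

*Proof.* We use induction on $d$, the case $d=0$ being trivial. Let $\Omega'=\{w\in\Omega\mid L_2w=\dots=L_dw=0\}$. Since $L(\Omega)=\mathbb R^d$, the function $L_1$ takes both signs on $\Omega'$. Consider $w,w'\in\Omega'$ with $L_1w=\alpha>0$ and $L_1w'=-\beta<0$. The map $L$ vanishes at $(\beta w+\alpha w')/(\alpha+\beta)$, so convexity gives $\beta F(w)+\alpha F(w')\ge0$. In other words, $F(w)/L_1w\ge F(w')/L_1w'$. Therefore,

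$$
c_1=\inf\{F(w)/L_1w\mid w\in\Omega',\ L_1w>0\} \tag{2}
$$

is finite, and $F\ge c_1L_1$ on all of $\Omega'$. Now apply the induction hypothesis to $F-c_1L_1$ and $(L_2,\dots,L_d)$ on $\Omega$. □

Taking $L$ to be the identity and $F(w)=q(\bar x+w)-q(\bar x)$ shows that a finite convex function $q$ on $\mathbb R^k$ has a subgradient at every point $\bar x$.

**Theorem 2** (cf. [14, Theorem 2]). *Assume that $n=1$ and that (M) holds. For any $a^j\in\partial h(x^j)$, $j=1,\dots,r$, there exist $\rho^j\in\partial g(f(x^j))$ and $s_i^j\in\partial f_i(x^j)$, $i\in I$, such that $S_2(h)\subseteq S_1(h)$.*

*Proof.* Fix $j$ and drop the superscript. By translating $x$, $\phi$, and $\gamma$, we may assume that $x^j=0$, $f(0)=0$, and $g(0)=0$. Then $h(x)\ge ax$ for all $x$.

Let $\Omega$ consist of the points $w=(x,\phi,(y_i,\psi_i)_{i\in I})$ with $x\in\mathbb R^k$, $\phi\in\mathbb R^m$, and $(y_i,\psi_i)\in E_i$. Define

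$$
F(w)=g(\phi)-ax,\qquad Lw=(\phi_i-\psi_i,\ y_i-x)_{i\in I}.
$$

The map $L$ attains every value on $\Omega$: set $x=0$, choose the $y_i$, set $\psi_i=f_i(y_i)$, and then choose $\phi$. If $Lw=0$, then (M) gives $F(w)\ge h(x)-ax\ge0$. Lemma 1 thus yields multipliers $\rho_i$ for $\phi_i-\psi_i$ and $t_i$ for $y_i-x$ such that, on $\Omega$,

$$
\big[g(\phi)-\rho\phi\big]+\sum_{i\in I}\big[\rho_i\psi_i-t_iy_i\big]+\Big[\sum_{i\in I}t_ix-ax\Big]\ge0. \tag{3}
$$

Each bracket has its own variables and vanishes when they are zero. Hence each bracket is nonnegative. The first bracket shows that $\rho\in\partial g(0)$. The last is linear in $x$, so $a=\sum_i t_i$. The others give

$$
\rho_i\psi_i\ge t_iy_i\quad\text{for all }(y_i,\psi_i)\in E_i. \tag{4}
$$

We now choose $s_i\in\partial f_i(0)$ with $t_i=\rho_is_i$. For $i\in I_L$, the function $f_i$ is linear, and (4) shows that its slope has this property. For $i\notin I_L$, substituting $(0,1)\in E_i$ in (4) gives $\rho_i\ge0$. If $\rho_i>0$, then $s_i=t_i/\rho_i$ is a subgradient by (4). If $\rho_i=0$, then (4) forces $t_i=0$, and any subgradient will do.

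Since $\rho_i\ge0$ for $i\notin I_L$, the constraints (1) imply

$$
\gamma\ge\rho\phi\ge\sum_{i\in I}\rho_is_ix=ax. \qquad\square
$$

With $I_L=\emptyset$ and $g$ non-decreasing, this is Theorem 2 of [14]. The proof does not use the convexity of $h$.

*Remark 1.* If $n>1$, apply Theorem 2 to each $g_l$ and pool the resulting cuts. This gives the containment with at most $n$ cuts for each $f_i$ at each point. Example 2 shows that one cut per point may not suffice.

*Remark 2.* Theorem 2 remains valid if $f$ and $g$ are defined only on open convex sets $X$ and $U\supseteq f(X)$, with (M) and the subgradient inequalities restricted to these sets. This covers functions such as $-\log x$. The proof of Lemma 1 requires only that $L(\Omega)$ be a neighborhood of the origin. When $x,y_i\in X$ and $\phi\in U$, this follows from the continuity of the $f_i$. The rest of the argument is unchanged, since a linear function that is nonnegative near the origin is zero.

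## 3. Relation to earlier proofs

The following observation explains why the proper comparison is with proofs of the chain rule.

**Proposition 1.** *Let $n=r=1$. If $S_2(h)\subseteq S_1(h)$, then $a^1=\sum_{i\in I}\rho_i^1s_i^1$.*

*Proof.* Translate as in the proof of Theorem 2 and drop the superscript. For any $x$, the values $\phi_i=s_ix$ and $\gamma=\sum_i\rho_is_ix$ satisfy (1). Hence $\sum_i\rho_is_ix\ge ax$ for all $x$, which forces equality. □

Thus, every proof of Theorem 2 also proves the difficult inclusion of the chain rule, namely

$$
\partial h(\bar x)\subseteq\Big\{\sum_{i\in I}\rho_is_i\ \Big|\ \rho\in\partial g(f(\bar x)),\ s_i\in\partial f_i(\bar x)\Big\}. \tag{5}
$$

The proofs of (5) known to us follow one of three routes.

1. The proof in [7], on which [14] depends, shows that the right-hand side of (5) is compact and convex. It then identifies the support function of this set with the directional derivative of $h$. This requires the correspondence between compact convex sets and support functions, the description of subdifferentials by directional derivatives, and the local Lipschitz property of convex functions.

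2. The duality proofs compute the conjugate of $h$, either by infimal convolution [2, 6] or from a perturbation function [3, 15]. They produce $\rho$ together with a subgradient of $\sum_i\rho_if_i$; see [2, Corollary 14] and [15, Corollary 3.1]. The Moreau–Rockafellar sum rule is then needed to obtain the individual $s_i$.

3. The geometric approach [4, 9] writes $h(x)$ as the minimum of $g$ over $\prod_i[f_i(x),\infty)$. It applies a formula for subgradients of optimal value functions, which rests on the intersection rule for normal cones and on separation under relative interior conditions.

The last two routes also treat extended-valued functions under constraint qualifications, which we do not attempt. For Theorem 2, however, none of this theory is needed. The second route is the closest to ours. It perturbs the values of the inner functions, whereas we also perturb their arguments, independently of one another. As a result, the single inequality (3) replaces both the duality theorem and the sum rule. We never form a conjugate or an optimal value function, so no question of closedness or attainment arises.

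The ingredients themselves are classical. Lemma 1 is a Lagrange multiplier rule for linear equations (cf. [11, Section 28]), and its proof is the one-dimensional extension step of Helly, Hahn, and Banach (cf. [12, Theorem 3.2]). Simons [13] has likewise derived results of convex analysis from a single statement of Hahn–Banach type. Copying variables and dualizing the linking equations is the Lagrangean decomposition of Guignard and Kim [5]. Condition (M) is a case of a condition of Pennanen [10], which is also used in [2]. Our contribution is the combination of these devices into a direct proof of Theorem 2.

## 4. Illustrative examples

### 4.1. Example 1

Let $f(x)=|x|$ and $g(u)=\max\{u,-2u\}$. Condition (M) holds with $I_L=\emptyset$, although $g$ is not monotone on $\mathbb R$. We have $h(x)=|x|$, and we consider the cut $\gamma\ge x/2$ at the origin. With $L_1w=\phi-\psi$ and $L_2w=y-x$, two applications of (2) give

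$$
\rho=\inf_{\phi>\psi\ge|x|}\frac{\phi-x/2}{\phi-\psi}=1,
\qquad
t=\inf_{\substack{y>x,\ \psi\ge|y|\\ \phi\in\mathbb R}}\frac{g(\phi)-\phi+\psi-x/2}{y-x}=\frac12 .
$$

The resulting cuts are $\gamma\ge\phi$ and $\phi\ge x/2$, which imply $\gamma\ge x/2$.

The subgradients $\rho=-2$ and $s=-1/4$ also satisfy $\rho s=1/2$. However, their cuts $\gamma\ge-2\phi$ and $\phi\ge-x/4$ project onto the whole $(\gamma,x)$ plane. Under (M), therefore, the inclusion (5) alone does not identify suitable cuts. The sign of $\rho$ matters, and (4) supplies it.

### 4.2. Example 2

Let $f(x)=|x|$ and $g(u)=(u,u)$, and consider the cuts $\gamma_1\ge x$ and $\gamma_2\ge-x$ at the origin. A single cut $\phi\ge sx$ for $f$ yields only $\gamma_1\ge sx$ and $\gamma_2\ge sx$. To imply the two given cuts, we would need both $s=1$ and $s=-1$. Hence, for vector-valued non-differentiable compositions, the additional cuts of Remark 1 cannot always be avoided.

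## 5. Conclusions

For finite convex functions that satisfy (M), every subgradient cut for a scalar composition is implied by one cut for the outer function and one for each inner function. This paper obtains those cuts from a single separable inequality, whose coefficients are the successive infima (2). These infima need not be easy to evaluate, so the gain is in the proof and not in computation.
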